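# Local region search for utility functions with one direction of nonconcavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how far concavity of the utility function can be given up in interactive multiobjective optimisation before fast convergence is lost. Suppose that the attainable set is convex and the utility function is smooth. Suppose also that, at every point, all but one of the principal curvatures of the indifference surface have the concave sign and are bounded away from zero. The exceptional direction is unknown and may turn from point to point. We show that a local region search then finds an $\varepsilon$-stationary compromise between $k$ objectives with $O(k+\log^2(1/\varepsilon))$ trade-off and comparison questions. The constant depends exponentially on the smoothness, curvature and diameter bounds, but not on $k$ or on the constraints. The proof rests on a dimension-free bound for the length of nearly level ridges. One exceptional direction is the limit. For a fixed increasing polynomial utility on a box, stationary solutions of multiobjective linear programmes can be approximated in polynomial time under the above condition. The problem is CLS-hard as soon as two curvatures have the convex sign at a single point. A nowhere dense boundary class of utilities is left unclassified.

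*Keywords:* Multiobjective optimisation; Interactive methods; Marginal rates of substitution; Nonconcave utility functions; Complexity

## 1. Introduction

An interactive method searches for a compromise between conflicting objectives using only local information from the decision maker (DM). The guarantees for Geoffrion's method [8] and for trade-off cutting plane methods [15] rely on some form of concavity of the DM's utility function. Yang's gradient projection and local region search method [18] asks only that the utility be smooth and increasing. Its target is a stationary compromise, at which the utility gradient is normal to the efficient frontier.

For multiobjective linear programming (MOLP), Yang argued that the number of iterations is at most the number of constraints times the number of binary digits required. That argument bounds the number of efficient facets by the number of constraints, whereas a projected polytope can have exponentially many facets. The question behind it remains. For which utility functions can a stationary compromise be found with effort polynomial in the number of digits?

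For general smooth functions a power of $1/\varepsilon$ evaluations is needed, both in two variables [17] and in high dimension [3]. In one variable a logarithmic number suffices [4]. One-dimensional bracketing extends to functions that become concave when a *fixed* linear form is held constant, which is the setting of low rank nonconvex optimisation [12]. For quadratic programmes, one eigenvalue of the wrong sign makes global optimisation NP-hard [14]. Finding a stationary point is complete for the class CLS of continuous local search problems [6,7], even with only two such eigenvalues [5]. CLS-hard problems are believed to have no polynomial algorithm. Su, Zhang and Zhao [16] obtain dimension-free guarantees without fixed curvature directions, but on the whole space and for uniformly nondegenerate Hessians.

This paper shows that the threshold is the sign of the *second* largest principal curvature of the indifference surfaces. If this curvature is uniformly negative, and the utility is smooth and the attainable set convex, then $O(k+\log^2(1/\varepsilon))$ questions suffice. The largest curvature may be positive, vanish or change sign, and its direction may rotate. To our knowledge, no polylogarithmic bound was known under such a pointwise condition. Conversely, the hardness result of [5] can be transferred to every increasing polynomial utility whose second curvature is positive somewhere.

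The difficulty in the positive result is global. Within a small region the problem is essentially one-dimensional. However, the search may be led from region to region along a ridge on which utility rises at a rate of only $\varepsilon$, and a bounded set in $\mathbb R^k$ has room for a ridge of length exponential in $k$. We prove that the curvature condition excludes such ridges. The topological starting point, that the preferred sets contain no essential loops, is familiar from the geometry of two-convex sets [1,9]. The dimension-free length bounds and their algorithmic use are the new steps.

Section 2 describes the problem and its local structure. Section 3 proves the length bounds. The interactive algorithm is given and analysed in Section 4, and MOLP is treated in Section 5. Section 6 contains examples.

## 2. The problem and its local structure

### 2.1. Stationary solutions and curvature

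Consider the problem

$$\max\ f(X)=\{f_1(X),\dots,f_k(X)\}\quad\text{s.t. } X\in\Omega,\qquad k\geqslant2. \tag{1}$$

We work with a nonempty compact convex set $Y\subset\mathbb R^k$ of attainable objective vectors. For MOLP, $Y=f(\Omega)$. For continuous concave objectives on a compact convex $\Omega$, one may take all vectors lying between a fixed lower bound and some $f(X)$.

Let $u$ be the DM's utility function. A point $y\in Y$ is *$\varepsilon$-stationary* if

$$\nabla u(y)^{\mathrm T}(z-y)\leqslant\varepsilon\quad\text{for all } z\in Y. \tag{2}$$

For $\varepsilon=0$ this is the normal vector condition of [18].

Two kinds of question are allowed. A *trade-off question* at $y$ returns the marginal rates of substitution, that is, the unit vector $\nu(y)=\nabla u(y)/|\nabla u(y)|$. A *comparison question* tells which of two vectors has the larger utility. Questions may concern hypothetical vectors near $Y$. Computations involving only $Y$, such as the Euclidean projection $\Pi_P$ onto a convex subset $P$, are not counted as questions.

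Let $\kappa_1(y)\geqslant\dots\geqslant\kappa_{k-1}(y)$ be the eigenvalues of the quadratic form

$$v\mapsto v^{\mathrm T}\nabla^2u(y)v/|\nabla u(y)|,\qquad v\perp\nabla u(y). \tag{3}$$

These are the principal curvatures of the indifference surface, so they depend only on the preference order. A quasiconcave utility has $\kappa_1\leqslant0$. For $k=2$ put $\kappa_2=-\infty$.

In Sections 2–4 a number $\Gamma\geqslant2$ is known, and $u$ is twice continuously differentiable on an open convex set $D$. The set $D$ has diameter at most $\Gamma$ and contains every point within distance $1/\Gamma$ of $Y$. On $D$ we assume:

**(A1)** $1/\Gamma\leqslant|\nabla u|\leqslant\Gamma$, $\|\nabla^2u\|\leqslant\Gamma$, and $\nabla^2u$ is $\Gamma$-Lipschitz.

**(A2)** $\kappa_2\leqslant-1/\Gamma$.

Norms are Euclidean or operator norms, and $B(x,r)$ is a closed ball. A constant is *moderate* if it depends only on $\Gamma$ and lies between $\Gamma^{-O(1)}$ and $\Gamma^{O(1)}$. From here on all $O(\cdot)$ constants are absolute. The *preferred sets* are

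$$U_c=\{y\in Y\mid u(y)\geqslant c\}.$$

### 2.2. Local regions and gradient projection

**Lemma 1.** *There are moderate constants $K,L,\mu,R$, with $\mu\leqslant1\leqslant L$ and $2R\leqslant1/\Gamma$, having the following property. For every $x\in Y$, $k+1$ trade-off questions determine a unit vector $e=e(x)$ such that*

$$F_x(y)=K^{-1}\exp\big(-K(u(y)-u(x))\big)$$

*satisfies, throughout $B(x,2R)$,*

$$\tfrac12\leqslant KF_x\leqslant2,\qquad \|\nabla^2F_x\|\leqslant L,\qquad \nabla^2F_x+Lee^{\mathrm T}\succeq\mu I. \tag{4}$$

*Moreover, the second smallest eigenvalue of the Hessian of $\exp(-Ku)$ is positive throughout $D$.*

**Proof.** The derivative of $\nu$ is $(I-\nu\nu^{\mathrm T})\nabla^2u/|\nabla u|$, which has a moderate Lipschitz constant. Take difference quotients in the $k$ coordinate directions, with step a small moderate multiple of $k^{-1/2}$. They determine the form (3) at $x$ to within $1/(4\Gamma)$ in operator norm. Let $e\perp\nu(x)$ be a leading eigenvector of the estimated form. By (A2),

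$$v^{\mathrm T}\nabla^2u(x)v\leqslant-|v|^2/(2\Gamma^2)\quad\text{for } v\perp\nu(x),e.$$

Write an arbitrary vector as $v+v'$, with $v$ as above and $v'$ in the span of $\nu(x)$ and $e$. Then

$$-(v+v')^{\mathrm T}\nabla^2u(x)(v+v')\geqslant\frac{|v|^2}{2\Gamma^2}-2\Gamma|v||v'|-\Gamma|v'|^2\geqslant\frac{|v|^2}{4\Gamma^2}-(4\Gamma^4+\Gamma)|v'|^2.$$

Put $K=6\Gamma^6$ and $A=K\nabla u\nabla u^{\mathrm T}-\nabla^2u$. It follows that

$$A(x)+Kee^{\mathrm T}\succeq I/(4\Gamma^2). \tag{5}$$

The matrix $A$ has a moderate Lipschitz constant. For a small moderate $R$ we therefore have $A+Kee^{\mathrm T}\succeq I/(8\Gamma^2)$ and $\frac12\leqslant KF_x\leqslant2$ on $B(x,2R)$. Since $\nabla^2F_x=KF_xA$, this gives (4) with $\mu=1/(16\Gamma^2)$ and $L=2(K\Gamma^2+\Gamma)$.

Using an exact eigenvector, (5) holds at any point of $D$. This proves the last assertion. □

On $B(x,2R)$, $F_x$ is a decreasing function of $u$ with slope between $-2$ and $-\frac12$. For $y,z$ in this ball, (4) gives

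$$F_x(z)\geqslant F_x(y)+\nabla F_x(y)^{\mathrm T}(z-y)+\frac\mu2|z-y|^2-\frac L2\big(e^{\mathrm T}(z-y)\big)^2. \tag{6}$$

**Lemma 2.** *Let $x\in Y$ and $e=e(x)$, and suppose $u\leqslant c+\tau$ on $Y\cap B(x,R)$. Then any $y,z\in U_c\cap B(x,R)$ satisfy*

$$\mu|y-z|^2\leqslant16\tau+L\big(e^{\mathrm T}(y-z)\big)^2. \tag{7}$$

**Proof.** The midpoint $m$ lies in $Y\cap B(x,R)$. By (4),

$$\frac\mu8|y-z|^2-\frac L8\big(e^{\mathrm T}(y-z)\big)^2\leqslant\frac{F_x(y)+F_x(z)}2-F_x(m)\leqslant2\tau.\qquad\square$$

**Lemma 3.** *Let $P\subseteq Y\cap B(x,2R)$ be nonempty, compact and convex, and suppose $e(x)^{\mathrm T}z$ varies by at most $w\geqslant0$ on $P$. For $0<\xi\leqslant\frac12$, at most $\Gamma^{O(1)}\log(1/\xi)$ trade-off questions produce $z\in P$ with*

$$F_x(z)\leqslant\min_PF_x+Lw^2/2+\xi. \tag{8}$$

**Proof.** Write $F=F_x$ and let $z^*$ minimise $F$ on $P$. Starting anywhere in $P$, iterate $z^+=\Pi_P(z+\nu(z)/(2\Gamma L))$. Since $1/(2\Gamma)\leqslant|\nabla F|\leqslant2\Gamma$, this is a projected gradient step for $F$ with step size $\eta\in[1/(4\Gamma^2L),1/L]$. Hence

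$$F(z^+)\leqslant F(z)+\nabla F(z)^{\mathrm T}(v-z)+|v-z|^2/(2\eta)\quad\text{for all } v\in P.$$

Take $v=z+\theta(z^*-z)$ with $\theta=\mu/(4\Gamma^2L)\leqslant\mu\eta$. Then (6) yields

$$F(z^+)-F(z^*)\leqslant(1-\theta)\big(F(z)-F(z^*)\big)+\theta Lw^2/2.$$

The initial error is at most $2/K<1$, so (8) follows. □

Applying Lemma 3 will be called *searching* $P$.

## 3. The geometry of preferred sets

### 3.1. Slices and gates

**Lemma 4.** *Every closed path in $U_c$ is null-homologous in every open neighbourhood $V$ of $U_c$.*

**Proof.** Put $\Phi=\exp(-Ku)$, $\lambda=\exp(-Kc)$ and $\lambda'=\max_Y\Phi$. We may assume $\lambda<\lambda'$, since otherwise $U_c=Y$ is convex. Let $D'$ be the closed $1/(2\Gamma)$-neighbourhood of $Y$, and let $\Psi_0=\Phi+p\operatorname{dist}(\cdot,Y)$. Sublevel sets below are taken in $D'$. By compactness, for large $p$ and small $\zeta>0$, the set $\{\Psi_0\leqslant\lambda+3\zeta\}$ lies in $V$ and the set $\{\Psi_0\leqslant\lambda'+3\zeta\}$ misses the boundary of $D'$.

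Mollify $\Psi_0$ and add a small generic linear function. This gives a smooth Morse function $\Psi$ with $|\Psi-\Psi_0|<\zeta$ on $D'$. The mollified distance is convex, and the mollified $\Phi$ can be taken arbitrarily close to $\Phi$ in $C^2$. By Lemma 1, every critical point of $\Psi$ then has index at most one.

Choose regular values $\alpha<\beta$ with $\alpha\in(\lambda+\zeta,\lambda+2\zeta)$ and $\beta\in(\lambda'+\zeta,\lambda'+2\zeta)$. Then

$$U_c\subseteq\{\Psi\leqslant\alpha\}\subseteq V,\qquad Y\subseteq\{\Psi\leqslant\beta\}\subset\operatorname{int}D'.$$

Up to homotopy, $\{\Psi\leqslant\beta\}$ is obtained from $\{\Psi\leqslant\alpha\}$ by attaching one cell for each critical point between these levels, of dimension equal to its index [13, §3]. No 2-cells are attached, so the inclusion is injective on first homology. The closed path is contractible in the convex set $Y$. It is therefore null-homologous already in $\{\Psi\leqslant\alpha\}$. □

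For $x\in Y$ and real $t$, a *slice* of $U_c$ at $x$ is a set

$$W=\{z\in U_c\cap B(x,R)\mid e(x)^{\mathrm T}z=t\}.$$

Slices are convex by (4). A slice is a *gate* if it does not meet the sphere $|z-x|=R$. A path *crosses $W$ once* if it meets $W$ in a single parameter interval, containing neither endpoint, and it arrives from one side of the hyperplane and leaves on the other.

Since $U_c$ is compact, two points joined in it by a path of finite length are joined by a shortest path. Its length is denoted by $d_c$.

**Lemma 5.** *(i) If some path from $a$ to $b$ in $U_c$ crosses a gate once, then every path from $a$ to $b$ in $U_c$ meets that gate.*

*(ii) A shortest path in $U_c$ meets each slice in at most one parameter interval. If it meets a gate containing neither of its endpoints, it crosses that gate once.*

**Proof.** (i) Otherwise the two paths form a closed path that crosses the gate once. The map

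$$z\mapsto\big(|z-x|^2-R^2,\ e(x)^{\mathrm T}z-t\big)\in\mathbb R^2$$

is nonzero on $U_c$, and hence on a neighbourhood of $U_c$. The points of $U_c$ sent to the negative horizontal axis are exactly those of the gate. The image of the closed path thus has winding number $\pm1$ about the origin. This contradicts Lemma 4.

(ii) If two points of a shortest path lie in a slice, the chord between them lies in the slice. The path must then follow the chord, which proves the first assertion.

Just before and just after meeting a gate, the path is in the interior of $B(x,R)$ and off the hyperplane. If it were on the same side both times, it would meet a nearby parallel slice both before and after the gate. This contradicts the first assertion. □

### 3.2. Short paths and short ridges

Fix moderate constants $\rho,\delta,h$ with

$$\rho\leqslant\frac R{48}\sqrt{\mu/\Gamma},\qquad\delta=\frac{\mu\rho^2}{512},\qquad Lh^2\leqslant\frac\delta4. \tag{9}$$

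**Theorem 1.** *Under (A1) and (A2) there is $\Lambda=2^{\Gamma^{O(1)}}$, independent of $k$ and $Y$, such that any two points joined by a path in $U_{c_0}$ are joined in $U_{c_0-\delta}$ by a path of length at most $\Lambda$.*

**Proof.** Let the points be $a$ and $b$. Choose a moderate $\sigma>0$ with

$$2\sigma+4\Gamma^2\sqrt\sigma<\min\{\delta,\mu R^2/2\}. \tag{10}$$

We show that, whenever $c\leqslant c_0-\delta$ and $d_c(a,b)$ is finite,

$$d_{c+\sigma}(a,b)\leqslant2d_c(a,b)+2\Gamma. \tag{11}$$

Define $T(y)=\Pi_Y(y+\nabla u(y)/\Gamma)$. This map is 2-Lipschitz. By the usual estimate for a projected gradient step,

$$u(Ty)\geqslant u(y)+\frac\Gamma2|Ty-y|^2,$$

and $u\geqslant u(y)$ on the segment from $y$ to $Ty$.

Let $\gamma$ be a shortest path from $a$ to $b$ in $U_c$. Suppose $u(Ty)<c+\sigma$ for some $y$ on $\gamma$. Then $u(y)<c+\sigma$ and $|Ty-y|\leqslant\sqrt\sigma$. The optimality condition for the projection gives, for all $z\in Y$,

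$$\nabla u(y)^{\mathrm T}(z-y)\leqslant\Gamma|Ty-y|\,|z-Ty|+\Gamma|Ty-y|\leqslant2\Gamma^2\sqrt\sigma.$$

Let $W$ be the slice of $U_c$ at $y$ that contains $y$. Since $\nabla F_y(y)=-\nabla u(y)$, inequality (6) shows that every $z\in W$ satisfies

$$\frac\mu2|z-y|^2-2\Gamma^2\sqrt\sigma\leqslant F_y(z)-F_y(y)\leqslant2\sigma.$$

By (10), $|z-y|<R$, so $W$ is a gate. The left inequality also gives

$$u(z)\leqslant u(y)+4\Gamma^2\sqrt\sigma<c+\delta\leqslant c_0.$$

Thus $W$ is disjoint from $U_{c_0}$, and contains neither $a$ nor $b$. By Lemma 5(ii), $\gamma$ crosses $W$ once. The given path in $U_{c_0}$ avoids $W$, contradicting Lemma 5(i).

Hence $T\gamma$ lies in $U_{c+\sigma}$. Adding the segments from $a$ to $Ta$ and from $Tb$ to $b$ proves (11).

For $c\leqslant\min_Yu$ we have $U_c=Y$ and $d_c(a,b)\leqslant\Gamma$. Since $u$ varies by at most $\Gamma^2$ on $Y$, at most $\lceil\Gamma^2/\sigma\rceil$ applications of (11) reach the level $c_0-\delta$. □

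Call $x\in Y$ a *ridge point* if $u\leqslant u(x)+\delta$ on $Y\cap B(x,R)$.

**Theorem 2.** *Assume (A1) and (A2). Let $x_1,\dots,x_N$ be ridge points such that, for some $c$,*

$$c\leqslant u(x_i)\leqslant c+\delta,\qquad|x_{i+1}-x_i|\leqslant2\rho,\qquad|x_i-x_j|\geqslant\rho/2\quad(i\neq j).$$

*Then $N\leqslant2^{\Gamma^{O(1)}}$.*

**Proof.** The polygonal path $Z$ through $x_1,\dots,x_N$ lies in $U_{c_0}$, where $c_0=c-\Gamma\rho^2/2$. All paths, slices and path distances $d$ in this proof refer to $U_{c_0-\delta}$.

We have $u\leqslant c+2\delta$ on each $Y\cap B(x_i,R)$. Lemma 2 and (9) give two facts.

(a) Every slice at $x_i$ has diameter at most $R/16$. Indeed, $16(3\delta+\Gamma\rho^2/2)\leqslant9\Gamma\rho^2\leqslant\mu R^2/256$.

(b) Each $B(x_i,R)$ contains at most $J=1+8R\sqrt{L/\mu}/\rho$ of the points $x_j$. Indeed, (7) with $\tau=2\delta$ shows that their coordinates $e(x_i)^{\mathrm T}x_j$ differ by at least $(\rho/4)\sqrt{\mu/L}$.

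The distance $d$ is continuous along $Z$. Choose $a,b\in Z$ maximising $d(a,b)$, and let $\gamma$ be a shortest path between them. By Theorem 1 its length is at most $\Lambda$. We claim that $d(y,\gamma)<R/4$ for every $y\in Z$.

If not, there is $y\in Z$ with $d(y,\gamma)=R/4$. Let $\pi$ be a path of length $R/4$ from a point $z$ of $\gamma$ to $y$. Choose $x_i$ within distance $\rho$ of $y$, and use the slices at $x_i$, with $e=e(x_i)$. By (a), every slice met by $\pi$ is a gate. Also by (a) and convexity, $\gamma$ misses the slice through $y$. Replacing $e$ by $-e$ if necessary, we may suppose $e^{\mathrm T}z<e^{\mathrm T}y$. Put

$$t=\max\{e^{\mathrm T}v\mid v\in\gamma\cap B(x_i,R),\ e^{\mathrm T}v\leqslant e^{\mathrm T}y\}.$$

Then $e^{\mathrm T}z\leqslant t<e^{\mathrm T}y$. The slice $W$ with coordinate $t$ is met by $\pi$, so it is a gate. The path $\gamma$ meets $W$, but cannot cross it, by the maximality of $t$. By Lemma 5(ii), $W$ contains an endpoint of $\gamma$, say $b$.

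Every path from $a$ to $y$ meets $W$. This is clear if $a\in W$. Otherwise $\gamma$ arrives at $W$ from the lower side and remains in $W$. Continue it by the chord from $b$ to the last point of $\pi$ in $W$, and then along $\pi$ to $y$. The resulting path crosses $W$ once, so Lemma 5(i) applies.

In particular, a shortest path from $a$ to $y$ contains some $v\in W$. Since $d(v,b)\leqslant R/16$,

$$d(a,y)=d(a,v)+d(v,y)\geqslant d(a,b)+d(b,y)-R/8\geqslant d(a,b)+R/8.$$

This contradicts the choice of $a$ and $b$, and proves the claim.

Divide $\gamma$ into at most $1+2\Lambda/R$ arcs of length at most $R/2$. Assign each $x_i$ to an arc within distance $R/4$ of it. Points assigned to the same arc are within distance $R$ of one another. By (b), $N\leqslant J(1+2\Lambda/R)$. □

## 4. Interactive local region search

### 4.1. The algorithm

Let $0<\varepsilon\leqslant\frac12$. Let $w$ be the largest number $2^{-m}h$, $m=0,1,\dots$, satisfying

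$$w\leqslant\min\{\varepsilon/(8\Gamma^2L),\ \rho/(4\Gamma)\}. \tag{12}$$

All searches use the accuracy $\xi=Lw^2/2$, and empty sets are skipped. A *local region* $Q(x,r)$ is any closed convex set with $B(x,r)\subseteq Q(x,r)\subseteq B(x,2r)$.

*Step 1.* Choose any $y\in Y$. Start with an empty list of centres.

*Step 2.* If $y$ is within distance $\rho/2$ of a listed centre $x$, go to Step 5 with that centre.

*Step 3.* Obtain $e=e(y)$. For every integer $j$, search

$$\{z\in Y\cap Q(y,R)\mid jh\leqslant e^{\mathrm T}z\leqslant(j+1)h\}.$$

If the DM strictly prefers one of the results to $y+\delta\nu(y)/(2\Gamma)$, replace $y$ by that result and go to Step 2. Call this a *long move*.

*Step 4.* Otherwise add $x=y$ to the list, and record $e=e(x)$ and $Q=Q(x,\rho)$. For every multiple $t$ of $h$, search

$$P_t=\{z\in Y\cap Q\mid e^{\mathrm T}z=t\}.$$

Replace $y$ by the best result if it is strictly preferred to $y$. Go to Step 2.

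*Step 5.* Use the $e$, $Q$ and $P_t$ recorded for $x$, and put $s=h$. The *bracket* is the interval $[a,b]$, where $a$ is the largest multiple of $s$ with $a\leqslant e^{\mathrm T}y-s$ and $b$ is the smallest multiple of $s$ with $b\geqslant e^{\mathrm T}y+s$. While $s>w$, do the following.

- Search $P_t$ for the odd multiples $t$ of $s/2$ in the bracket. There are at most three.
- Replace $y$ by the best result if it is strictly preferred to $y$.
- Halve $s$ and recompute the bracket.

*Step 6.* Search $\{z\in Y\cap Q\mid a\leqslant e^{\mathrm T}z\leqslant b\}$. Return the better of the result and $y$, and call it $\hat y$.

### 4.2. Convergence analysis

**Theorem 3.** *Let $Y$ be compact and convex, and assume (A1) and (A2). The algorithm returns an $\varepsilon$-stationary point whose utility is at least that of the starting point. The number of questions is at most*

$$C\big(k+\log(1/\varepsilon)\big)+\Gamma^{O(1)}\log^2(1/\varepsilon),\qquad C=\min\big\{\Gamma^{O(k)},\,2^{\Gamma^{O(1)}}\big\}. \tag{13}$$

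**Proof.** The utility of $y$ never decreases. We first count the questions and then prove stationarity.

(i) By (A1) and (9), the utility of the test point in Step 3 exceeds $u(y)$ by at least $\delta/(4\Gamma^2)$ and at most $\delta/2$. So the number of long moves is at most $\Gamma^{O(1)}$. By Lemma 3, each search in Step 3 attains the maximum utility on its set to within $Lh^2+2\xi\leqslant\delta/2$. Every centre is therefore a ridge point.

By Step 2, distinct centres are more than $\rho/2$ apart. Comparing volumes shows that there are at most $\Gamma^{O(k)}$ of them.

For the other bound, break the sequence of centres at each long move and whenever $\lfloor u/\delta\rfloor$ changes. This gives at most $\Gamma^{O(1)}$ blocks. Within a block, consecutive centres are at most $2\rho$ apart, so Theorem 2 bounds the size of the block by $2^{\Gamma^{O(1)}}$.

Each execution of Steps 3 and 4 takes $\Gamma^{O(1)}(k+\log(1/\varepsilon))$ questions. Steps 5 and 6 are executed once and make $O(\log(\Gamma/\varepsilon))$ searches. This proves (13).

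(ii) In Step 5, the brackets are nested, and $P_t$ has been searched for every multiple $t$ of $s$ in the current bracket. Initially this holds by Step 4. At each halving, either $y$ is unchanged or its new coordinate is an interior point of the refined grid. In both cases the new bracket lies in the old one, and the assertion follows by induction.

Let $y_0$ be the point at which Step 5 is entered. Every later iterate $z$, including $\hat y$, has $u(z)\geqslant u(y_0)\geqslant u(x)$ and $|e^{\mathrm T}(z-y_0)|\leqslant2h$. Since $x$ is a ridge point, Lemma 2 gives

$$\mu|z-y_0|^2\leqslant16\delta+4Lh^2\leqslant\mu\rho^2/16.$$

Hence $|\hat y-x|\leqslant3\rho/4$, and $B(\hat y,\rho/4)\subseteq Q$.

(iii) Now let $y$ and $[a,b]$ be as in Step 6. The distances from $e^{\mathrm T}y$ to $a$ and to $b$ lie in $[w,2w)$, and $b-a\leqslant3w$. Put $F=F_x$ and

$$G(z)=F(z)+\frac L2\big(e^{\mathrm T}(z-y)\big)^2.$$

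On $Y\cap Q$ this function is convex and has a $2L$-Lipschitz gradient.

The sets $P_a$ and $P_b$ have been searched, so $F\geqslant F(y)-\xi$ on both. Thus $G\geqslant G(y)$ on both. If $z\in Y\cap Q$ has its coordinate outside $[a,b]$, the segment from $y$ to $z$ meets $P_a$ or $P_b$. Convexity then gives $G(z)\geqslant G(y)\geqslant F(\hat y)$. If its coordinate is in $[a,b]$, the last search gives $G(z)\geqslant F(z)\geqslant F(\hat y)-5Lw^2$. Since $G(\hat y)\leqslant F(\hat y)+2Lw^2$, we obtain

$$G(\hat y)\leqslant\min_{Y\cap Q}G+7Lw^2.$$

For any $z\in Y$, the point $\hat y+w(z-\hat y)$ lies in $Y\cap Q$, by (ii) and (12). Therefore

$$-7Lw^2\leqslant w\nabla G(\hat y)^{\mathrm T}(z-\hat y)+Lw^2\Gamma^2.$$

Finally, $|\nabla G(\hat y)-\nabla F(\hat y)|\leqslant2Lw$ and $\nabla u=-\nabla F/(KF)$. So

$$\nabla u(\hat y)^{\mathrm T}(z-\hat y)\leqslant2(7+2\Gamma+\Gamma^2)Lw\leqslant8\Gamma^2Lw\leqslant\varepsilon.\qquad\square$$

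**Remark 1.** Suppose all partial derivatives of $u$ are at least $g>0$. By (2), any efficient $y'\in Y$ with $y'\geqslant\hat y$ is within distance $\varepsilon/g$ of $\hat y$. It is therefore $(1+2\Gamma^2/g)\varepsilon$-stationary. An efficient answer is thus obtained without further questions.

Monotonicity was not used in Theorem 3, which gives a result for ordinary nonlinear programming.

**Corollary 1.** *Let $\varphi$ be twice continuously differentiable on $D$, with $|\nabla\varphi|\leqslant\Gamma$, $\|\nabla^2\varphi\|\leqslant\Gamma$ and a $\Gamma$-Lipschitz Hessian. Suppose the second smallest eigenvalue of $\nabla^2\varphi$ is everywhere at least $1/\Gamma$. Then a point $y\in Y$ with $\nabla\varphi(y)^{\mathrm T}(z-y)\geqslant-\varepsilon$ for all $z\in Y$ can be found with a number of evaluations of $\varphi$ and $\nabla\varphi$ bounded as in (13).*

**Proof.** Apply Theorem 3 to $u(y,t)=t-\varphi(y)$ on $D\times(-1,1)$, with feasible set $Y\times\{0\}$. The tangent vectors are $(v,\nabla\varphi^{\mathrm T}v)$, and on them (3) equals $-v^{\mathrm T}\nabla^2\varphi\,v/|\nabla u|$. So (A1) and (A2) hold with $\Gamma^{O(1)}$ in place of $\Gamma$. □

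## 5. The threshold for multiobjective linear programming

Fix a closed box $D_0\subset\mathbb R^k$ with nonempty interior. Fix a polynomial $u$ with rational coefficients whose partial derivatives are positive on $D_0$, and put

$$\kappa^*(u)=\max_{D_0}\kappa_2.$$

An instance of MOLP$(u)$ consists of a nonempty polytope $\Omega$ given by rational inequalities, rational affine objectives with $f(\Omega)\subseteq D_0$, and a rational $\varepsilon>0$ in binary. The task is to find $X\in\Omega$ such that $f(X)$ is $\varepsilon$-stationary in $f(\Omega)$.

We use the following result [5, Theorem 6.1(i)], which strengthens [7]. Let $q$ be a rational quadratic polynomial whose Hessian has exactly two negative eigenvalues, and let $\theta>0$ be given in binary. It is CLS-hard to find $x\in[0,1]^n$ such that, for all $i$,

$$x_i>0\Rightarrow\partial_iq(x)\leqslant\theta,\qquad x_i<1\Rightarrow\partial_iq(x)\geqslant-\theta. \tag{14}$$

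**Theorem 4.** *(i) If $\kappa^*(u)<0$, then MOLP$(u)$ is solvable in polynomial time.*

*(ii) If $\kappa^*(u)>0$, then MOLP$(u)$ is CLS-hard.*

**Proof.** (i) By compactness, (A1) and (A2) hold near $D_0$ with a fixed $\Gamma$. The constants of the algorithm can be taken rational. After reducing $R$, inequality (5) leaves enough room to take each $e(x)$ from a fixed finite set of rational unit vectors. The local regions can likewise be taken from a fixed finite family of rational polytopes.

Each set to be searched is then the image under $f$ of a rational polytope of polynomial encoding length. Carry out the search by minimising the convex function $F_x(z)+\frac L2(e^{\mathrm T}z-t)^2$ to within $\xi$, where $t$ is an endpoint of the prescribed coordinate interval. The ellipsoid method [10] does this in polynomial time and returns a rational feasible point. That point has the error bound used in Theorem 3.

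Comparisons are made exactly by evaluating $u$. The test in Step 3 may be replaced by $u(z)>u(y)+\delta/2$. The proof of Theorem 3 now applies, and there are polynomially many searches.

(ii) Let $q$ and $\theta\leqslant1$ be given. Symmetric Gaussian elimination gives a rational representation

$$-q(x)=p_1s_1(x)^2+p_2s_2(x)^2+\zeta(x),\qquad\zeta(x)=\ell(x)-\sum_jr_j\ell_j(x)^2.$$

Here $p_i,r_j>0$, the $s_i$ are linear, and $\ell$ and the $\ell_j$ are affine. After shifting and scaling, $0\leqslant\ell_j\leqslant1$ on the cube. Choose a rational $M\geqslant\max\{1,\|\nabla^2q\|,\|\nabla^2\zeta\|\}$ and put $\eta=\theta^2/(24M)$.

We first replace the squares in $\zeta$ by linear functions of new variables, using a folding construction of the kind introduced in [2]. Consider

$$0\leqslant t_0\leqslant2^{-m},\qquad t_i\leqslant t_{i+1}\leqslant2^{i+1-m}-t_i\quad(0\leqslant i<m),$$

$$S=2^{-m}t_0+\sum_{i<m}2^{i+1-m}(t_{i+1}-t_i).$$

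Then $0\leqslant S\leqslant1$, and

$$S-t_m^2=t_0(2^{-m}-t_0)+\sum_{i<m}(t_{i+1}-t_i)(2^{i+1-m}-t_i-t_{i+1})\geqslant0.$$

Given $t_m\in[0,1]$, the choice $t_i=\min\{t_{i+1},2^{i+1-m}-t_{i+1}\}$ is feasible and gives $S\leqslant t_m^2+4^{-m}$.

Let $\Omega$ consist of $x\in[0,1]^n$ together with one such system for each $j$, with $t_m=\ell_j(x)$. Put $z=\ell(x)-\sum_jr_jS_j$. Then $z\leqslant\zeta(x)$ on $\Omega$. For $m$ polynomial in the input length, every $x$ in the cube extends to a point of $\Omega$ with $z\geqslant\zeta(x)-\eta$.

Next we let $u$ supply the two remaining squares. Fix a rational interior point $y^0$ of $D_0$ with $\kappa_2(y^0)>0$, and put $H=\nabla^2u(y^0)$. There are rational $v_1,v_2\perp\nabla u(y^0)$ with $v_i^{\mathrm T}Hv_i>0$ and $v_1^{\mathrm T}Hv_2=0$. Choose a rational $v_3$ with $\nabla u(y^0)^{\mathrm T}v_3=1$. Define the objectives by

$$f=y^0+\sigma(\beta_1s_1v_1+\beta_2s_2v_2)+\sigma^2zv_3,$$

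where the rational numbers $\beta_i$ satisfy $|\frac12\beta_i^2v_i^{\mathrm T}Hv_i-p_i|\leqslant\sigma$. Expanding the polynomial gives

$$\sigma^{-2}\big(u(f)-u(y^0)\big)=z+p_1s_1^2+p_2s_2^2+E(s_1,s_2,z).$$

The polynomial $E$ has fixed degree, and its coefficients are bounded by $\sigma$ times a number of polynomial encoding length. The variables $s_1,s_2,z$ have bounds of polynomial encoding length on $\Omega$. We can therefore choose $\sigma>0$ of polynomial encoding length such that $f(\Omega)\subseteq D_0$ and $|\nabla E(v)^{\mathrm T}(v'-v)|\leqslant\eta$ for all feasible triples $v,v'$. Put $\varepsilon=\sigma^2\eta$.

Take an $\varepsilon$-stationary solution, with component $x$ and values $(s_1,s_2,z)$. By (2), every feasible triple $(s_1',s_2',z')$ satisfies

$$z'-z+2\sum_ip_is_i(s_i'-s_i)\leqslant2\eta.$$

So $x$ maximises

$$\psi(x')=\zeta(x')+2\sum_ip_is_i(x)s_i(x')$$

over the cube to within $3\eta$. Note that $\nabla\psi(x)=-\nabla q(x)$.

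Let $x^+$ be the projection of $x-\nabla q(x)/M$ onto the cube. Then

$$\frac M2|x^+-x|^2\leqslant\psi(x^+)-\psi(x)\leqslant3\eta.$$

If $x_i^+>0$, then $\partial_iq(x)\leqslant M|x^+-x|$, and hence

$$\partial_iq(x^+)\leqslant2M|x^+-x|\leqslant\sqrt{24M\eta}=\theta.$$

The case $x_i^+<1$ is symmetric. Thus $x^+$ satisfies (14). □

**Remark 2.** Among increasing polynomials of degree at most $d$, where $d\geqslant2$, the omitted class $\kappa^*=0$ is closed and nowhere dense. Indeed, $\kappa^*$ is continuous. If $\kappa_2(y^0)=0$, adding a small positive multiple of $|y-y^0|^2$ makes $\kappa_2(y^0)$ positive.

**Remark 3.** For $k=2$, case (i) always applies. For $k\geqslant3$, case (ii) shows that the iteration estimate of [18] cannot be turned into a polynomial time guarantee for all increasing utilities, unless every CLS problem is solvable in polynomial time.

## 6. Illustrative examples

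### 6.1. A turning direction of nonconcavity

On $[0,1]\times[0,2\pi]\times[0,1]$ consider the increasing, nonseparable utility

$$u(y)=3y_1+3y_2+y_3+\exp(y_1)\cos y_2.$$

Up to a positive factor, the form (3) is congruent to the Hessian of $\exp(y_1)\cos y_2$, which has determinant $-\exp(2y_1)$. Thus $\kappa_1>0>\kappa_2$ everywhere, and Theorem 3 applies to every compact convex $Y$ in the box.

The second derivative of $u$ along a nonzero vector $(v_1,v_2,0)$ is $\operatorname{Re}\big(\exp(y_1+\mathrm iy_2)(v_1+\mathrm iv_2)^2\big)$. This is positive for some $y_2$. The kernel of any linear form contains such a vector. So no fixed linear form can be held constant to make $u$ concave throughout the box.

### 6.2. Additive and multiplicative utilities

Let $u=\sum_iu_i(y_i)$, with rational polynomials $u_i$ and $u_i'>0$. If all but one of them have $u_i''<0$ throughout, then $\kappa^*<0$, whatever the shape of the remaining one. If three of them have $u_i''>0$ somewhere, as S-shaped value functions do, then at some point the Hessian is positive definite on a three-dimensional subspace. In that case $\kappa^*>0$.

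The multiplicative utility [11] is defined by

$$1+\lambda u=\prod_i(1+\lambda a_iy_i),$$

with rational $a_i>0$ and $\lambda\neq0$, and with all factors positive on the box. It represents the same preferences as $\sum_i\lambda^{-1}\log(1+\lambda a_iy_i)$. All its curvatures therefore have the sign of $-\lambda$. For substitutable objectives, where $\lambda<0$, MOLP$(u)$ is polynomial with two objectives and CLS-hard with three or more.

## 7. Concluding remarks

On convex attainable sets, a search driven by local trade-offs can tolerate one direction of nonconcavity at each point, provided the other directions are uniformly concave. For fixed regularity bounds, the number of questions is then at most linear in the number of objectives and quadratic in the number of digits. For polynomial utilities, a second convex direction at a single point already makes the linear problem CLS-hard.

These results concern stationary solutions, which need not be global optima. Two questions remain open. The dimension-free constant in Theorem 3 is exponential in a power of $\Gamma$, and we do not know whether it can be made polynomial. The boundary case $\kappa^*=0$, which includes the linear utilities, is not classified here.

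## References

[1] S. Alexander, V. Kapovitch, A. Petrunin, An Invitation to Alexandrov Geometry: CAT(0) Spaces, Springer, Cham, 2019.

[2] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Mathematics of Operations Research 26 (2001) 193–205.

[3] Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Mathematical Programming 184 (2020) 71–120.

[4] S. Chewi, S. Bubeck, A. Salim, On the complexity of finding stationary points of smooth functions in one dimension, in: Proceedings of the 34th International Conference on Algorithmic Learning Theory, 2023.

[5] The computational landscape of constrained cubic regularization and quadratic programming, arXiv:2612.28880, 2026.

[6] J. Fearnley, P.W. Goldberg, A. Hollender, R. Savani, The complexity of gradient descent: CLS = PPAD ∩ PLS, Journal of the ACM 70 (2022); arXiv:2011.01929.

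[7] J. Fearnley, P.W. Goldberg, A. Hollender, R. Savani, The complexity of computing KKT solutions of quadratic programs, in: Proceedings of the 56th ACM Symposium on Theory of Computing, 2024; arXiv:2311.13738.

[8] A.M. Geoffrion, J.S. Dyer, A. Feinberg, An interactive approach for multi-criterion optimization, with an application to the operation of an academic department, Management Science 19 (1972) 357–368.

[9] M. Gromov, Sign and geometric meaning of curvature, Rendiconti del Seminario Matematico e Fisico di Milano 61 (1991) 9–123.

[10] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[11] R.L. Keeney, H. Raiffa, Decisions with Multiple Objectives: Preferences and Value Trade-Offs, Wiley, New York, 1976.

[12] H. Konno, P.T. Thach, H. Tuy, Optimization on Low Rank Nonconvex Structures, Kluwer, Dordrecht, 1997.

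[13] J. Milnor, Morse Theory, Princeton University Press, Princeton, 1963.

[14] P.M. Pardalos, S.A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, Journal of Global Optimization 1 (1991) 15–22.

[15] W.S. Shin, A. Ravindran, A comparative study of interactive tradeoff cutting plane methods for MOMP, European Journal of Operational Research 56 (1992) 380–393.

[16] H. Su, L. Zhang, J. Zhao, First-order optimization under uniform nondegeneracy: Geometry, computation, and information, arXiv:2609.06946, 2026.

[17] S.A. Vavasis, Black-box complexity of local minimization, SIAM Journal on Optimization 3 (1993) 60–80.

[18] J.-B. Yang, Gradient projection and local region search for multiobjective optimisation, European Journal of Operational Research 112 (1999) 432–459.
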